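# The Price of Decentralization in Push and Pull-Based Edge Caching for Dynamic Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an edge cache that serves dynamic content from a back-end database. The database sees only the updates and the cache sees only the requests. The system pays for every fetch and for the age of every version it serves. We determine how much this split of information costs, for arbitrary traffic and over all policies in which either side may start a fetch. If $K$ is the ratio of the fetching cost to the unit aging cost, the loss is a factor of $(\frac12+o(1))\ln K/\ln\ln K$. A deterministic policy that knows nothing about the traffic stays within this factor of the offline optimum on every input. Conversely, for some independent stationary Markovian traffic, no randomized policy comes closer to a causal genie, even if it knows the traffic law. We also determine the loss, up to absolute constants, for every nondecreasing aging function, for cheap control messages, and for a finite buffer. In contrast, the better of push-only and pull-only caching has unbounded loss.

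## I. Introduction

Edge caches shorten the path between users and content, but much of that content keeps changing. News pages, feeds and prices are revised at a database while copies are served elsewhere. Refreshing a copy costs bandwidth, and serving an old one costs quality. Neither end of the link can measure this tradeoff. The database knows how old the copy is but not how often it is read, and the cache knows the reverse.

The Age-of-Version (AoV) model [2] charges each request for the number of updates that the served copy has missed. Our starting point is the work of Abolhassani, Tadrous, Eryilmaz and Yüksel [1]. For Poisson traffic, they find the optimal policy when the database decides (push) and when the cache decides (pull), and they assign each item to the better of the two. Their benchmark is a genie that sees both streams. They regard the genie as impractical, and their simulations place the combined scheme close to it. Other stochastic studies treat pull-based caching with a buffer [3], Bernoulli requests [4], and the choice between updating and invalidating [5]. Leases [6] and adaptive push-pull [7] let both sides act.

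Competitive analysis removes the traffic model. Its classical rent-or-buy rules [8], [9] assume one controller that sees the cost as it accrues. Among distributed results, the lease mechanism of [10] is constant-competitive when reads must be consistent, so there is no aging cost to estimate. In the aggregation problem of [11], each node observes its own delay penalty, and the ratio grows with the number of nodes. Here there are only two nodes, but the cost is a *product* of their private observations. We know of no earlier competitive guarantee for this problem.

In this work, we ask how close any policy can come to the genie when the traffic is not Poisson. With fetching cost $c_f$, unit aging cost $c_a$ and $K=c_f/c_a$, the answer is the factor

$$\Big(\frac12+o(1)\Big)\frac{\ln K}{\ln\ln K}.\tag{1}$$

The leading constant is the same whether or not the policy may randomize or know the traffic law, and whether or not the benchmark sees the future.

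We use several known ideas. Our phases come from rent-or-buy analysis [8], [9]. Geometric reporting thresholds and sampled reports come from distributed counting [12], [13]. The lower bound uses a continuous-time form of the rectangle argument of communication complexity [14]. Our contributions and the organization of the paper are as follows.

- In Section II, we extend the model of [1] to arbitrary traffic and two-sided policies.
- In Section III, we show that choosing between push and pull can lose an unbounded factor. If either stream is Poisson, a two-sided policy loses only a constant.
- In Section IV, we give a deterministic policy for arbitrary traffic. A randomized version serves any number of caches on a broadcast channel and keeps no logs.
- In Section V, we prove a lower bound for all policies under independent Markovian traffic.
- In Section VI, we match the bounds to obtain (1) and a characterization for every aging function. We then add control messages and a buffer constraint. Section VII concludes.

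## II. System Model

We consider one item until Section VI-B. Time is continuous.

**Demand and Generation Dynamics:** At time $t>0$, the cache receives $r(t)$ requests and the database receives $b(t)$ updates. Both are nonnegative integers, and they are nonzero at finitely many times in each bounded interval. Simultaneous arrivals form a *batch*. The pair $(b,r)$ is the input, and it is arbitrary unless stated otherwise.

**Age Dynamics:** At each instant, the updates are applied first. Then a fetch takes place if either side calls for one. Finally the requests are served. The age $\Delta(t)$ is the number of updates since the last fetch. The copy is fresh at time $0$.

**Fetching and Aging Costs:** We normalize $c_f=1$. A request served at age $\Delta$ costs $f(\Delta)$, where $f$ is nondecreasing, $f(0)=0$ and $f\not\equiv0$. The model of [1] has $f(\Delta)=\Delta/K$. The cost of a policy $\pi$ up to time $T$ is

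$$C^\pi(T)=\#\{\text{fetches in }(0,T]\}+\sum_{t\le T}r(t)f(\Delta(t)).\tag{2}$$

**Push-Pull Policies:** The two sides share a clock and a random seed. At each fetch they may exchange everything they have seen, and they communicate at no other time. Thus, after a fetch at time $u$ (or at $u=0$), each side follows a measurable stopping rule. The rule depends on the seed, the input on $(0,u]$, and that side's own later arrivals, including those of the current instant.

The next fetch occurs when the first rule fires. It is a *push* if the database's rule fires and a *pull* if the cache's rule fires. Fetch times may not accumulate. This class includes timers, leases and signaling by silence. A *push-only* policy never pulls, and a *pull-only* policy never pushes.

**Problem Statement:** Let $\mathrm{OPT}(T)$ be the minimum of (2) over all fetch schedules, chosen with the whole input known. Let $R_{\det}(f)$ be the infimum of those $R$ for which some deterministic push-pull policy satisfies $C^\pi(T)\le R\cdot\mathrm{OPT}(T)+c$ for all inputs and all $T$, with $c$ a constant. Define $R_{\rm rand}(f)$ in the same way for the expected cost of randomized policies on fixed inputs.

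A *genie* is a causal controller that sees both streams. For random traffic of known law, let $J_{\rm pp}$ and $J_{\rm genie}$ be the infima of $\limsup_T \mathbb E C^\pi(T)/T$ over push-pull policies and over genies. The *price of decentralization* $\mathrm{PoD}(f)$ is the supremum of $J_{\rm pp}/J_{\rm genie}$ over independent stationary ergodic update and request processes with $0<J_{\rm genie}<\infty$. A genie can imitate any push-pull policy and cannot beat $\mathrm{OPT}$, so

$$1\le \mathrm{PoD}(f)\le R_{\rm rand}(f)\le R_{\det}(f).\tag{3}$$

Our policies cut time into consecutive *phases*, each ending with a fetch. For a phase that starts at $u$, let $X(t)$ be the number of updates in $(u,t]$. The *load* of the phase up to time $t$ is

$$W(t)=\sum_{u<s\le t}r(s)f(X(s)).$$

**Lemma 1.** *Every schedule pays at least $\min\{1,W(t)\}$ during $(u,t]$.*

**Proof.** Either it fetches in this interval, or its age at each $s\in(u,t]$ is at least $X(s)$. ∎

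In particular, a genie that fetches whenever the load reaches $1$ is $2$-competitive. Ignorance of the future therefore costs at most a factor of two.

We also use the compensation formula [15]. If a point process has stochastic intensity $\nu$ and $h\ge0$ is predictable, then the expected sum of $h$ over the points in $(0,T]$ equals $\mathbb E\int_0^Th\nu\,dt$.

One consequence is used twice. Suppose that request batches have an intensity and are independent of the updates. Then *almost surely no push coincides with a request*. Indeed, given the seed and the whole update path, the push times form a predictable set of Lebesgue measure zero.

## III. Push-Only and Pull-Only Edge Caching

In this section, we examine what one side can achieve. The combined scheme of [1] places a single side in charge of each item. Under on-off traffic, both choices can fail.

**Proposition 1.** *For every $f$ and $H\ge1$, there is independent stationary traffic with $J_{\rm genie}\le6$ on which every push-only policy and every pull-only policy has average cost at least $H/2$.*

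**Proof.** Give each stream its own independent stationary two-state chain, which moves from low to high at rate $1$ and back at rate $H$. Batches arrive at rate $1$ in the low state and $H^2$ in the high state, so their mean rate is $H$. Update batches have size $d$, with $f(d)>0$. Request batches have size $y$, with $yf(d)\ge2H^2$.

Let the genie fetch whenever a request finds $\Delta>0$. On an interval where neither chain moves, it fetches at most once more than the smaller of the two batch counts. The chains move at total rate at most $4$. The smaller of the two batch rates has mean at most $1+H^2/(H+1)^2\le2$. Hence $J_{\rm genie}\le6$.

Let $S$ and $A$ be a policy's expected number of fetches and expected aging cost up to $T$.

For a push-only policy, let $\theta$ be the expected time spent with $\Delta>0$. In expectation, at most $S+1$ update batches find $\Delta=0$, and at most $H^2\theta$ find $\Delta>0$. Request batches have intensity at least $1$ and do not coincide with pushes, so $A\ge yf(d)\theta\ge H^2\theta$. Thus $HT\le S+1+A$.

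For a pull-only policy, at most $S$ request batches in expectation coincide with a fetch. At most $S+1$ arrive within time $H^{-2}$ after a fetch or after time $0$. Consider any other request batch. The next fetch time does not depend on the updates since the last fetch, and the update stream contains an independent Poisson stream of rate $1$. So the batch is stale with conditional probability at least $1-e^{-1/H^2}\ge1/(2H^2)$, and its expected cost is at least $1$. Thus $HT\le2S+1+A$. ∎

If only one stream is irregular, the side that observes it can make the decisions, helped by one notification per phase.

**Proposition 2.** *Let $f(\Delta)=\Delta/K$. Suppose one stream is Poisson with known rate and the other is an arbitrary fixed sequence. Then some push-pull policy satisfies $\mathbb EC^\pi(T)\le6(\mathbb E\,\mathrm{OPT}(T)+1)$ for all $T$.*

**Proof.** By adding events after $T$, we may assume that the fixed sequence is infinite. Condition on the past at the start $u$ of a phase, and let $W$ be its final load. In both cases below, the phase has at most two fetches and expected aging cost at most $1$. We also construct $V\ge0$ with $\mathbb EV=1$, $\mathbb EV^2\le2$ and $\min\{1,W\}\ge\min\{1,V\}$.

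*Poisson requests of rate $\beta$.* Put $h=\min\{1,f(X)\}$ and define $e$ by $\beta\int_u^eh\,dt=1$. The database pushes at $e$, ending the phase. If $f(X)$ reaches $1$ earlier, the database pushes then and tells the cache to pull at its next request. That pull, if it comes before $e$, ends the phase with $W\ge1$. Take $V=\sum_{u<t\le e}r(t)h(t)$. It bounds the aging cost and has variance $\beta\int_u^e h^2dt\le1$.

*Poisson updates of rate $\lambda$.* The database pushes at the first update of the phase, at time $s$. Given $s$, we have $\mathbb EX(t)=1+\lambda(t-s)$ and $\operatorname{Var}X(t)\le(\mathbb EX(t))^2$ for $t\ge s$. The cache pulls, ending the phase, as soon as $\sum_{t\ge s}r(t)\mathbb EX(t)/K$ reaches $1$. Obtain $V$ from $W$ by lowering the coefficient of its last term until $\mathbb EV=1$. Minkowski's inequality gives $\operatorname{Var}V\le1$.

Since $\min\{1,v\}\ge v-v^2/4$, we get $\mathbb E\min\{1,W\}\ge\frac12$. The expected cost of the phase is at most $3$. Sum over the phases that start before $T$, and apply Lemma 1 to all but the last. ∎

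Next, we turn to the case where both streams are irregular.

## IV. Push-Pull Edge Caching for Arbitrary Traffic

In this section, the database reports the order of magnitude of the age, and the cache uses it to price its requests.

Fix an integer $M\ge2$. The *ladder* of $f$ is defined by $x_0=0$ and

$$d_{\ell+1}=\min\{d\ge1:f(d)>Mf(x_\ell)\},\qquad x_{\ell+1}=x_\ell+d_{\ell+1}.\tag{4}$$

It stops at the first index $N=N_f(M)$ at which $f(x_N)\ge1$ or the set in (4) is empty. Since $x_j\ge d_j$, induction gives

$$f(d_j)>M^{j-\ell}f(x_\ell),\qquad 0\le\ell<j\le N.\tag{5}$$

Hence $1\le N<\infty$. For $f(\Delta)=\Delta/K$ with $K>1$, we have $x_{\ell+1}=(M+1)x_\ell+1$. So $(M+1)^{\ell-1}\le x_\ell<(M+1)^\ell$ for $\ell\ge1$, and

$$\frac{\ln K}{\ln(M+1)}<N_f(M)<\frac{\ln K}{\ln(M+1)}+2.\tag{6}$$

Within a phase, the *level* $\ell(t)$ is the largest $\ell\le N$ with $x_\ell\le X(t)$. For an integer $m\ge2$, the **ladder policy** takes $M=m^2$ and follows three rules.

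1. The database pushes whenever the level rises, and announces the new level.
2. The cache keeps a meter, which is zero at the start of a phase. At each request time it adds $r(t)f(x_{\ell(t-)})$. When the meter reaches $1/m$, the cache pulls and resets it. A push within the phase does not reset the meter.
3. At every fetch, the two sides compute $W(t)$. They end the phase if $W(t)\ge1$.

**Theorem 1.** *On every input and for every $T$, the ladder policy satisfies*

$$C^\pi(T)\le\big(N_f(m^2)+2m+1\big)\big(\mathrm{OPT}(T)+1\big).$$

**Proof.** We show that a phase has at most $N$ pushes, at most $m$ pulls, and aging cost at most $m+1$. The details are in Appendix A. ∎

Rule 3 requires logs of the current phase. Randomization removes them, and it also handles the many-cache setting in which [1] finds the genie least practical.

Let any number of caches share a broadcast channel. One fetch refreshes all of them at cost $1$, and simultaneous pulls merge. Each cache sees only its own requests, and $r(t)$ is their total. For an integer $w$ with $2\le w\le m$, the **sampled ladder policy** keeps Rule 1. With $\ell=\ell(t-)$, it replaces the other two rules as follows.

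- Each request independently triggers a pull with probability $1-e^{-mf(x_\ell)}$.
- When pulled, the database ends the phase with probability $\alpha=\min\{1,f(X(t))/(wmf(x_\ell))\}$.

Both probabilities are set to $1$ if $f(x_\ell)\ge1$. Every fetch announces the resulting level. A pull carries no data, and a cache stores nothing besides the item and the level.

**Theorem 2.** *For any number of caches, every fixed input and every $T$, the sampled ladder policy satisfies*

$$\mathbb EC^\pi(T)\le\frac{w}{w-1}\big(N_f(m^2)+(w+1)m\big)\big(\mathrm{OPT}(T)+1\big).$$

**Proof.** We charge the expected cost of each request time to the probability that it ends the phase. The details are in Appendix B. ∎

## V. Limits of Push-Pull Edge Caching

In this section, we show that no policy can skip the levels of the ladder. No adversary is needed.

**Theorem 3.** *Let $n\ge1$, $w\ge2$ and $M\ge w^3n^2$ be integers with $n<N_f(M)$. There is stationary ergodic traffic, with updates generated by an $(n+1)$-state Markov chain and independent compound Poisson requests, for which $0<J_{\rm genie}<\infty$ and*

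$$\frac{J_{\rm pp}}{J_{\rm genie}}\ge\frac{n}{(1+3/w)(1+5/w)}.$$

**Proof.** We construct cycles in which a genie pays about $1$, while every push-pull policy pays about $1$ for each of $n$ levels. The full proof is in Appendix C. ∎

In this traffic, the updates come in ever larger and faster batches. For each level there is a size of request batch that is harmless one level below and very costly at that level. Such a batch seldom arrives during its own level, so the genie seldom has to react. It arrives often during the previous level, which lasts much longer.

A policy then has three options at each level. It can announce the level, pull on many false alarms, or risk serving the costly batch. Each option costs at least about one fetch.

## VI. Optimal Combined Caching

We now match the upper and lower bounds, first without a buffer constraint and then with one.

### A. Caching without Buffer Constraint

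Define

$$\rho(f)=\min_{m\in\{2,3,\dots\}}\big(N_f(m^2)+m\big).$$

**Theorem 4.** *(i) For $f(\Delta)=\Delta/K$, each of $\mathrm{PoD}(f)$, $R_{\rm rand}(f)$ and $R_{\det}(f)$ equals*

$$\Big(\frac12+o(1)\Big)\frac{\ln K}{\ln\ln K}\qquad\text{as }K\to\infty.$$

*The sampled ladder policy attains this ratio for any number of caches on a broadcast channel.*

*(ii) For every aging function $f$,*

$$\frac{\rho(f)}{40}\le\mathrm{PoD}(f)\le R_{\rm rand}(f)\le R_{\det}(f)\le2\rho(f).$$

**Proof.** (i) Put $L=\ln K$. Take $m=\lceil L/\ln^3L\rceil$ and $w=\lceil\ln L\rceil$. By (6), $N_f(m^2)=(1+o(1))L/(2\ln L)$, while $(w+1)m=o(L/\ln L)$. Theorems 1 and 2 give the upper bounds.

For the lower bound, take

$$n=\lfloor L/(2\ln L)\rfloor,\qquad w=\lfloor(\ln L)^{2/3}\rfloor,\qquad M=\lfloor L^2\rfloor-1.$$

For large $K$ we have $w^3n^2\le L^2/4\le M$, and (6) gives $N_f(M)>n$. Theorem 3 yields $\mathrm{PoD}(f)\ge(1-o(1))n$. Now apply (3).

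(ii) Theorem 1 gives the upper bound, because $N+2m+1\le2(N+m)$.

For the lower bound, let $n=\lceil\rho(f)/4\rceil-1$. If $n\ge1$, choosing $m=3n$ in the definition of $\rho$ shows that $N_f(9n^2)\ge\rho(f)-3n>n$. Theorem 3 with $w=2$ and $M=9n^2$ then gives $n\le9\,\mathrm{PoD}(f)$. This inequality also holds if $n=0$. Hence $\rho(f)\le4n+4\le40\,\mathrm{PoD}(f)$. ∎

The constant $\frac12$ has a simple source. A gap of $M$ between levels costs only about $\sqrt M$ in pulls and aging. So $M$ can be nearly $\ln^2K$ before this cost competes with the number of levels.

Part (ii) covers the convex costs suggested in [1], as well as concave and bounded ones. For example, a flat penalty for any stale read has $N_f=1$, and the ratio is at most $6$.

Real systems also have short messages that cost less than a fetch. Let a *control message* cost $\mu\in(0,1]$. It lets the two sides exchange their observations without refreshing the copy, and a fetch may follow at the same instant.

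**Proposition 3.** *With control messages and $f(\Delta)=\Delta/K$, the three ratios are $\Theta(1+\mu\ln K/\ln\ln K)$, uniformly in $\mu$ for large $K$.*

**Proof.** Replacing every control message by a fetch multiplies the cost by at most $1/\mu$. Together with Theorem 4 and (3), this gives the lower bound.

For the upper bound, run the ladder policy with $M=\lceil\sqrt{\ln K}\rceil$ and meter threshold $1/M$. Send control messages in place of its pushes and pulls, evaluate $W$ at each message, and fetch only when the phase ends. As in Appendix A, a phase has at most $N+M$ messages. Its aging cost up to the last message that does not end it is below $1$.

After that message, a request served stale is at some level $\ell<N$ and sees $\Delta=X\le(M+1)x_\ell$. These requests cost less than $(M+1)/M$ in total. A phase therefore costs at most $\mu(N+M)+4$. Apply (6) and Lemma 1. ∎

### B. Caching with Buffer Constraint

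Now let the database hold a finite catalog of more than $B$ items, each with aging function $f$, and let the cache store at most $B$ of them. Requests for different items arrive at different times. A request batch for an absent item forces a fetch, and storing the fetched item is optional. Metadata may be kept for absent items. How to combine eviction with freshness decisions is raised as an open question in [5]. In competitive terms, the two losses add.

**Proposition 4.** *The optimal competitive ratio is $\Theta(B+\rho(f))$ for deterministic policies and $\Theta(\log B+\rho(f))$ for randomized policies.*

**Proof.** We use the following facts about paging with more than $B$ pages, where $H_B=\sum_{i\le B}1/i$.

- LRU is $B$-competitive, and no deterministic algorithm is better [16].
- The marking algorithm is $2H_B$-competitive, and no randomized algorithm has ratio below $H_B$ [17].

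Optional storing changes paging costs by at most a factor of two, since one can load the item and then reload the displaced one.

Let LRU or marking choose the stored items. Separately, run the ladder policy for each item as though it were always stored, discarding the content fetched for absent items. A stored copy is then at least as fresh as its simulated copy. The total cost is thus at most the paging cost plus the sum of the ladder costs.

The offline optimum is at least the sum of the single-item optima. It is also at least half the paging optimum, up to an additive constant. Theorem 1 and the paging bounds now give both upper bounds.

Inputs without updates give the lower bounds $B/2$ and $H_B/2$. On inputs that involve a single item, every fetch can be replaced by a fetch of that item, so Theorem 4 gives the lower bound $\rho(f)/40$. The larger of two lower bounds is at least half their sum. ∎

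## VII. Conclusion

We determined the cost of separating update information from demand information in fresh caching. Either kind of information alone can be arbitrarily inadequate. With both sides acting, the worst-case loss under linear aging is $(\frac12+o(1))\ln K/\ln\ln K$, and a simple ladder of push thresholds attains it. The same ladder characterizes the loss for every aging function.

Our model assumes instantaneous delivery, and the lower bounds use batch arrivals. The $o(1)$ term decays slowly. The ladder is designed for the worst case, so a policy tuned to a known law, such as those of [1], can be cheaper on that law.

## Appendix

### A. Proof of Theorem 1

We first claim that a request served at a time $t$ with no fetch satisfies

$$f(\Delta(t))\le\min\{Mf(x_\ell),\,f(X(t))\},\qquad \ell=\ell(t)=\ell(t-).\tag{7}$$

The level does not change at $t$, because there is no push. The copy was fresh at the start of the phase, so $\Delta(t)\le X(t)$. It was also fresh when level $\ell$ was reached, so $\Delta(t)\le X(t)-x_\ell$. There are three cases.

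- If $\ell<N$, then $\Delta(t)<d_{\ell+1}$, and (4) gives $f(\Delta(t))\le Mf(x_\ell)$.
- If $\ell=N$ and $f(x_N)<1$, the set in (4) is empty. So $f\le Mf(x_N)$ everywhere.
- If $\ell=N$ and $f(x_N)\ge1$, every request triggers a pull. This case therefore does not occur.

This proves (7).

Consider one phase, completed or not. It has at most $N$ pushes. Each increment of the meter is at most the corresponding increment of $W$, so $W\ge j/m$ at the $j$-th pull. Hence the phase has at most $m$ pulls.

Let $v$ be the time of the last fetch in the phase that does not end it, or the start of the phase if there is none. The aging cost up to $v$ is at most $W(v)<1$. The requests served stale after $v$ add less than $1/m$ to the meter, since they trigger no pull. By (7), they cost less than $M/m=m$.

The phase thus costs at most $N+2m+1$. Every completed phase has load at least $1$. By Lemma 1, at most $\mathrm{OPT}(T)$ phases are completed by time $T$, and at most one more has started. ∎

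### B. Proof of Theorem 2

Inequality (7) remains valid, with the same proof. Fix a request time $t$, condition on the past, and put $\ell=\ell(t-)$. Let $p_t$ be the probability of a pull at $t$, and let $e_t$ be the probability that the phase ends at $t$. We claim that

$$p_t\le wm\,e_t,\qquad \mathbb E[\text{aging cost at }t]\le m\,e_t.\tag{8}$$

If $\ell=0$, there is no pull, and by (7) there is no aging cost. If $f(x_\ell)\ge1$, then $p_t=e_t=1$ and there is again no aging cost.

Otherwise put $z=r(t)mf(x_\ell)$, so that $p_t=1-e^{-z}$ and $e_t=\alpha p_t$. Since $X(t)\ge x_\ell$, we have $\alpha\ge1/(wm)$. This gives the first inequality in (8). Since $w\le m$,

$$\min\{m^2f(x_\ell),f(X(t))\}\le\alpha m^2f(x_\ell).$$

By (7), the expected aging cost at $t$ is then at most $m\alpha ze^{-z}\le m\alpha(1-e^{-z})=me_t$. This proves (8).

A phase ends at most once, so the sum of $e_t$ over a phase has expectation at most $1$. Given its start, a phase therefore has expected cost at most $N+(w+1)m$.

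Call a phase *light* if it ends with load below $1$. Given its start, $W(t)$ is deterministic. At a request time with $W(t)<1$ we have $f(x_\ell)<1$. Then either $e_t=0$ or

$$e_t\le\alpha z\le r(t)f(X(t))/w.$$

Summing over these times shows that the phase is light with probability at most $1/w$.

Let $\Phi$ be the number of phases that start by time $T$. It is bounded, because phases end only at request times. By Lemma 1, at most $\mathrm{OPT}(T)$ of the completed phases are not light. Hence

$$\mathbb E\Phi\le1+\mathrm{OPT}(T)+\mathbb E\Phi/w.$$

Solving for $\mathbb E\Phi$ and multiplying by the expected cost per phase completes the proof. ∎

### C. Proof of Theorem 3

**The traffic.** Put $a=wn$ and $\gamma=w^2n$. Then $a\ge2$, $\gamma\ge2w\ge4$ and $\gamma/M\le1/a$.

Let $Z$ be a stationary right-continuous Markov chain on $\{0,\dots,n\}$. It moves from $\ell$ to $\ell+1$ modulo $n+1$ at rate $q_\ell=\gamma^\ell$. Each entry into a state $\ell\ge1$ produces a batch of $d_\ell$ updates. The mean length of a cycle is $D=\sum_{\ell=0}^n1/q_\ell$.

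Independently, for $j=1,\dots,n$, request batches of *type* $j$ arrive as independent Poisson processes of rate $\beta_j=q_j/a$. A type-$j$ batch has size $y_j=\lceil a/f(d_j)\rceil$.

Since $n<N$, we have $f(d_j)\le f(x_j)<1$. Together with (5), this gives

$$a\le y_jf(d_j)\le a+1,\qquad y_jf(x_\ell)\le(a+1)M^{-(j-\ell)}\quad(\ell<j).\tag{9}$$

By (5) and (9), the sizes $d_j$ are distinct and so are the sizes $y_j$. A genie can therefore identify each batch.

**Step 1: the genie's cost.** The genie fetches on each entry into state $n$. In a state $1\le\ell<n$, it also fetches at every request batch of type $j\le\ell$. Its age is zero in states $n$ and $0$, and at most $x_\ell$ in any other state $\ell$.

A visit to state $\ell$ contains $\gamma^{j-\ell}/a$ batches of type $j$ in expectation. By (9), the expected cost of a visit to a state $1\le\ell<n$ is at most

$$\frac1a\sum_{i\ge0}\gamma^{-i}+\frac{a+1}{a}\sum_{i\ge1}\Big(\frac\gamma M\Big)^i\le\frac4{3a}+\frac{a+1}{a(a-1)}<\frac5a.$$

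Summing over a cycle gives

$$J_{\rm genie}\le\frac{1+5/w}{D}.\tag{10}$$

**Step 2: quiet visits.** Fix a push-pull policy, its seed, and a horizon $T$ with finite expected cost. All counts below refer to $(0,T]$.

Let $A$ be the expected aging cost and $S$ the expected number of fetches. Let $S_\ell$ be the expected number of fetches made while $Z=\ell$, so that $\sum_\ell S_\ell=S$.

For $1\le\ell\le n$, let $V_\ell$ be the expected number of visits to $\ell$ that begin and end in $(0,T]$. Let $Q_\ell(t)$ be the event that $Z(t-)=\ell$, that this visit began at some time $s>0$, and that no fetch occurred in $[s,t)$.

A completed visit either contains a fetch or ends at a time $t$ at which $Q_\ell(t)$ holds. By the compensation formula,

$$V_\ell\le S_\ell+q_\ell\int_0^T\Pr(Q_\ell(t))\,dt.\tag{11}$$

Put $g_\ell(t)=1$ if the cache's current rule would fire at $t$ were a type-$\ell$ batch to arrive at $t$, and put $g_\ell(t)=0$ otherwise. This predictable variable is determined by three things: the time of the last fetch before $t$, the input up to that fetch, and the requests before $t$.

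Let $G_\ell=\int_0^T\Pr(g_\ell(t)=1)\,dt$. Every type-$\ell$ batch that arrives with $g_\ell(t)=1$ causes a fetch, so

$$\sum_{\ell=1}^n\beta_\ell G_\ell\le S.\tag{12}$$

On $Q_\ell(t)$ the age is at least $d_\ell$. If also $g_\ell(t)=0$, a type-$\ell$ batch at $t$ triggers no pull, and almost surely it meets no push. By (9), it then costs at least $a$. Since $a\beta_\ell=q_\ell$,

$$\sum_{\ell=1}^nq_\ell\int_0^T\Pr\big(Q_\ell(t),\,g_\ell(t)=0\big)\,dt\le A.\tag{13}$$

**Step 3: the cache cannot detect a silent jump.** It remains to bound the probability that $Q_\ell(t)$ holds and $g_\ell(t)=1$.

Fix $0<s<t$, a path of $Z$ on $[0,s)$ with $Z(s-)=\ell-1$, and the requests before $t$. Compare two continuations.

- In the first, $Z$ jumps to $\ell$ at time $s$ and stays there through $t$. Let $I$ be the indicator that there is no fetch in $[s,t)$ *and* $g_\ell(t)=1$.
- In the second, $Z$ stays in $\ell-1$ through $t$. Let $I'$ be the indicator that there is a fetch in $[s,t)$ *or* $g_\ell(t)=1$.

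Then $I\le I'$. Indeed, the two runs agree before $s$. If neither has a fetch in $[s,t)$, they have the same last fetch, the same input up to that fetch, and the same requests. They therefore have the same value of $g_\ell(t)$.

Let $E_{s,t}$ be the event that $Z=\ell-1$ throughout $[s,t]$ and that either $g_\ell(t)=1$ or a fetch occurs in $[s,t)$. By the Markov property and the independence of the requests,

$$\Pr\big(Q_\ell(t),\,g_\ell(t)=1\big)=\int_0^tq_{\ell-1}e^{-q_\ell(t-s)}\,\mathbb E\big[\mathbf 1_{\{Z(s-)=\ell-1\}}I\big]\,ds,$$

$$\Pr(E_{s,t})=e^{-q_{\ell-1}(t-s)}\,\mathbb E\big[\mathbf 1_{\{Z(s-)=\ell-1\}}I'\big].$$

With $\kappa=q_\ell-q_{\ell-1}=(\gamma-1)q_{\ell-1}$, it follows that

$$\Pr\big(Q_\ell(t),\,g_\ell(t)=1\big)\le\int_0^tq_{\ell-1}e^{-\kappa(t-s)}\Pr(E_{s,t})\,ds.\tag{14}$$

Now $\Pr(E_{s,t})$ is at most $\Pr(g_\ell(t)=1)$ plus the expected number of fetches made in $[s,t)$ while $Z=\ell-1$. Integrate (14) over $t\in(0,T]$. The first of these two terms contributes at most $q_{\ell-1}G_\ell/\kappa$. In the second, a fetch at time $v$ contributes at most

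$$\int_{s\le v}\int_{t>v}q_{\ell-1}e^{-\kappa(t-s)}\,dt\,ds\le\frac{q_{\ell-1}}{\kappa^2}.$$

Multiplying by $q_\ell=a\beta_\ell=\gamma q_{\ell-1}$, we obtain

$$q_\ell\int_0^T\Pr\big(Q_\ell(t),\,g_\ell(t)=1\big)\,dt\le\frac{a}{\gamma-1}\,\beta_\ell G_\ell+\frac{\gamma}{(\gamma-1)^2}\,S_{\ell-1}.\tag{15}$$

**Step 4: summation.** Since $\gamma\ge2w\ge4$ and $a/\gamma=1/w$,

$$\frac a{\gamma-1}+\frac\gamma{(\gamma-1)^2}\le\frac4{3w}+\frac8{9w}<\frac3w.$$

Sum (11) over $\ell$, and apply (12), (13) and (15). This gives

$$\sum_{\ell=1}^nV_\ell\le\Big(1+\frac3w\Big)S+A\le\Big(1+\frac3w\Big)\mathbb EC^\pi(T).$$

The left side does not depend on the policy, so the inequality also holds after averaging over the seed. As $T\to\infty$, each $V_\ell/T$ tends to $1/D$. Therefore

$$J_{\rm pp}\ge\frac{n}{(1+3/w)D}.$$

Theorem 1 bounds $J_{\rm pp}$ by a constant multiple of $J_{\rm genie}$, so $J_{\rm genie}>0$. Dividing by (10) completes the proof. ∎
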